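# On the optimal aggregation of subsample estimators for convex Lipschitz losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging averages $M$-estimators computed on subsamples of size $n$ from $N$ observations. In smooth, regular problems it matches the whole sample estimator once $n\gg\sqrt N$. In other convex problems it can fail whenever $n=o(N)$. We determine the best accuracy attainable from subsample estimators alone, without access to observations, loss values or gradients. The losses are assumed to be convex and Lipschitz on a compact convex subset of $\mathbb R^p$. For $2\le p\le n\le N/2$, the minimax error in the whole sample loss is of exact order $\sqrt p/n$. For strongly convex losses, the minimax distance to the whole sample estimator has the same order. Both rates are attained by weighted averages over polynomially many, sequentially chosen subsamples. For fixed $p$ and $n/\sqrt N\to\infty$, such an average is asymptotically equivalent to the whole sample estimator under a standard local convergence condition, and it needs $O\{(N/n)^2\log^4N\}$ subsamples. The condition allows nondifferentiable losses, boundary parameters and nonstandard rates.

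## 1 INTRODUCTION

A practitioner with a massive dataset often has a reliable program for fitting a model, but can run it on only a small part of the data at a time. Bagging (Breiman, 1996) is the natural response. One runs the program on many subsamples and averages the results. The program needs no modification, and the aggregation needs no knowledge of the model. This raises a basic question. How accurately can the whole sample estimator be recovered from the outputs of such a program?

Existing methods fall into two groups. Those in the first group evaluate gradients or modify the local objective (Jordan et al., 2019; Chen et al., 2019), or inspect the observations to build a representative subsample (Karnin and Liberty, 2019). They require more than the fitted values. Those in the second group combine ordinary subsample estimators. With $N$ observations and $K$ subsamples of size $n$, Gao et al. (2023) proved that the simple average is efficient when $n\gg\sqrt N$ and $nK\gg N$. They assume a Lipschitz Hessian, an interior parameter and a nonsingular population Hessian. Zhang et al. (2013) and Zou et al. (2021) use smoothness to correct the bias and allow smaller subsamples. Volgushev et al. (2019) treat quantile regression through the smoothness of the conditional density. Gao et al. (2023) leave two of their questions at this point: what happens for nondifferentiable losses, and what can be gained from other aggregation rules?

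Much less is known without regularity. For convex Lipschitz losses in dimension $p$, one subsample estimator has excess risk of order $n^{-1/2}+p/n$, up to a logarithm (Carmon et al., 2023). Averaging can fail to improve on a single estimator (Shamir et al., 2014). Even for a mean restricted to be nonnegative, the error of bagging is of order $n^{-1/2}$; see Example 2. Aggregation by Radon points (Kamp et al., 2017) raises the confidence with which a given accuracy is reached. We know of no earlier method that uses only subsample estimators and improves the order $n^{-1/2}$ over this class.

We show that the best possible order is $\sqrt p/n$. Our method, called *balanced bagging*, makes the estimators that use any given observation have nearly the same mean as all the estimators. This property can be checked from the outputs, and convexity turns it into an error bound. For convex Lipschitz losses on a compact convex set, we obtain the following results.

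1. Balanced bagging minimizes the whole sample loss to within $O(\sqrt p/n)$. Under strong convexity, a localized version lies within $O(\sqrt p/n)$ of the whole sample estimator. For $2\le p\le n\le N/2$, no procedure based on subsample estimators improves either order in the worst case.
2. Without any curvature assumption, the error of the localized version is controlled by how far the whole sample estimator moves under a linear perturbation of slope $O(p^2/n)$. For fixed $p$, the condition $n\gg\sqrt N$ therefore suffices in both regular and nonregular problems, provided the local loss process converges.
3. For fixed $p$, the optimal order can also be reached by reweighting polynomially many ordinary bagging subsamples. The degree of that polynomial must grow linearly in $p$. Sequential selection needs only $O(Np\log n)$ subsamples.

Several ingredients are classical. Using all observations equally often is the idea of the balanced bootstrap (Davison et al., 1986). Our rounding step follows Bárány and Grinberg (1981) and the cube method of Deville and Tillé (2004). Here, however, the vectors being balanced are built from earlier outputs, since the data are not seen. One sequential design is an instance of approachability (Blackwell, 1956; Abernethy et al., 2011). The other uses cutting planes to find a mixture, as in Papadimitriou and Roughgarden (2008). Our imbalance measure is related to the stability of bagging studied by Soloff et al. (2024). Our perturbation modulus is of the type used by Chatterjee et al. (2016).

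Section 2 describes the method and states the results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 THE METHODOLOGY

### 2.1 Model and notations

Let $\ell_i(\theta)=\ell(\theta;Z_i)$ be the loss of the $i$-th observation, for $\theta\in\Theta\subset\mathbb R^p$. Put $\mathcal L=N^{-1}\sum_{i=1}^N\ell_i$, and let the global estimator $\hat\theta$ be any minimizer of $\mathcal L$ on $\Theta$. Except in Theorem 4 and Section 3, the data are fixed and arbitrary. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and we assume $n\le N$.

A subsample $\mathcal S_k$ is a multiset of indices. Its average loss is $\mathcal L_k$, and its *fit* $\hat\theta^{(k)}$ is a minimizer of $\mathcal L_k$ on $\Theta$. Ties may be broken in any way. A *black-box procedure* submits subsamples of size at most $n$, receives their fits, and returns a point of $\Theta$. It may be randomized, and each subsample may depend on earlier fits. It receives no other information about the losses. Ordinary bagging is one such procedure, with output $\hat\theta_{\rm BAG}=K^{-1}\sum_k\hat\theta^{(k)}$.

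We use the following conditions.

**(C1) (Parameter Space)** $\Theta$ is compact and convex, with diameter at most $D$.

**(C2) (Loss)** Each $\ell_i$ is convex and $L$-Lipschitz on $\Theta$.

A convex Lipschitz penalty may be included in every $\ell_i$. Our procedures use $D$ but do not need to know $L$.

### 2.2 Balanced subsamples

Suppose that $\mathcal S_k$ has size $n$ and contains index $i$ exactly $n_{ki}$ times. Put $b_{ki}=n_{ki}/n-1/N$. Let $\varphi$ be a known map from $\Theta$ into the unit ball of $\mathbb R^d$, and write $\varphi_k=\varphi(\hat\theta^{(k)})$. For a probability vector $\pi=(\pi_1,\dots,\pi_K)$, define the *imbalance*
$$
I(\pi)=\sum_{i=1}^N\Big\|\sum_{k=1}^K\pi_kb_{ki}\varphi_k\Big\|.
$$
This is a convex function of $\pi$ that depends only on the indices and the fits.

To see its role, take $\varphi(\theta)$ proportional to $(1,\theta)$ and suppose that $I(\pi)=0$. Then, for every $i$, the weights $N\pi_kn_{ki}/n$ sum to one, and the fits have mean $\tilde\theta=\sum_k\pi_k\hat\theta^{(k)}$ under these weights. Applying Jensen's inequality to each $\ell_i$ gives
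$$
\mathcal L(\tilde\theta)\le\sum_k\pi_k\mathcal L_k(\hat\theta^{(k)})\le\sum_k\pi_k\mathcal L_k(\hat\theta)=\mathcal L(\hat\theta).
$$
Thus exact balance would recover a global minimizer. The next lemma shows that approximate balance is always possible, whatever the fits turn out to be.

**Lemma 1.** *Each of the following designs gives subsamples of size $n$ and weights satisfying*
$$
I(\pi)\le 3\sqrt d/n. \tag{2.1}
$$

*(a) An explicit sequential design with $K=\lceil Nn/d\rceil$ and equal weights.*

*(b) A sequential design with $K\le\lceil3Nd\log(4n)\rceil$ and weights minimizing $I$.*

*(c) Ordinary sampling with replacement, with $K\ge2(2n)^{6d}\{Nd\log(9n)+\log(1/\delta)\}$ and weights minimizing $I$. In this case (2.1) holds with probability at least $1-\delta$, simultaneously for all $\varphi$.*

The designs are constructed in Appendix A. Theorems 1–3 hold for any of them. For design (c), they hold on the event in the lemma.

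### 2.3 Statistical properties of balanced bagging

Let $c_0$ be the fit on an arbitrary subsample. Apply Lemma 1 with $d=p+1$ and $\varphi(\theta)=2^{-1/2}(1,(\theta-c_0)/D)$. The balanced bagging estimator is $\hat\theta_{\rm BAL}=\sum_k\pi_k\hat\theta^{(k)}$. Under design (a), it is a simple average.

**Theorem 1.** *Under (C1)–(C2),*
$$
\mathcal L(\hat\theta_{\rm BAL})-\mathcal L(\hat\theta)\le\sqrt{10}\,LD\,I(\pi)\le 14LD\sqrt p/n.
$$

The proof is in Appendix B. In particular, subsamples of size $n\asymp\sqrt{pN}$ reduce the error to the statistical scale $LD/\sqrt N$.

To estimate the parameter itself, we repeat the construction on shrinking scales. For $j=0,\dots,J-1$, put $\rho_j=2^{-j}D$ and carry out three steps.

1. Define $a(\theta)=(\rho_j^2+\|\theta-c_j\|^2)^{1/2}$ and the unit vector $\psi(\theta)=(\rho_j,\theta-c_j)/a(\theta)$.
2. Apply Lemma 1 with either the *linear features* $\varphi=\psi$ or the *quadratic features* $\varphi=2^{-1/2}(1,\psi)\otimes\psi$. Their dimensions are $p+1$ and $(p+1)(p+2)$.
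3. With $w_k=\rho_j/a(\hat\theta^{(k)})$, compute $c^+=\sum_k\pi_kw_k\hat\theta^{(k)}/\sum_k\pi_kw_k$. Let $c_{j+1}$ be the projection of $c^+$ onto the ball with center $c_j$ and radius $\rho_j$.

The localized estimator is $\hat\theta_{\rm LOC}=c_J$. Since $c_{j+1}$ lies between $c_j$ and $c^+$, this is again a weighted average of fits with nonnegative weights.

**Theorem 2.** *Assume (C1)–(C2), and let each $\ell_i$ be $\lambda$-strongly convex on $\Theta$. With linear features,*
$$
\|\hat\theta_{\rm LOC}-\hat\theta\|\le\max\Big\{\frac{234L\sqrt p}{\lambda n},\ 2^{-J}D\Big\}.
$$

The procedure does not use $\lambda$. Many losses of interest, such as the check loss, are not strongly convex. To cover them, define
$$
\omega(\varepsilon)=\sup\big\{\|t-\hat\theta\|:\ t\text{ minimizes }\mathcal L(\theta)-v^\top\theta\text{ on }\Theta\text{ for some }\|v\|\le\varepsilon\big\}.
$$

**Theorem 3.** *Assume (C1)–(C2). With quadratic features,*
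$$
\|\hat\theta_{\rm LOC}-\hat\theta\|\le\max\big\{12\sqrt p\,\omega(340Lp^2/n),\ 2^{-J}D\big\}.
$$

Theorems 2 and 3 are proved in Appendix C. Sampling noise typically perturbs the slope of $\mathcal L$ by an amount of order $N^{-1/2}$. An additional perturbation of order $1/n$ should then be negligible when $n\gg\sqrt N$. To make this precise, we use the usual condition for deriving the limit of a convex $M$-estimator.

**(C3) (Local Limit)** There are $\theta_0\in\Theta$, a constant $A$ and rates $1\le r_N\le N^A$ with the following property. Let
$$
M_N(u)=\sqrt N\,r_N\{\mathcal L(\theta_0+u/r_N)-\mathcal L(\theta_0)\},
$$
with value $+\infty$ when $\theta_0+u/r_N\notin\Theta$. Then $M_N$ epi-converges in distribution to a random proper, lower semicontinuous, convex function $M$ that almost surely has a unique minimizer.

The losses and $\Theta$ may depend on $N$, and the observations need not be independent.

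**Theorem 4.** *Assume (C1)–(C3) with $p$, $L$ and $D$ fixed, and let $n/\sqrt N\to\infty$. There is a black-box procedure using $O\{(N/n)^2\log^4N\}$ fits whose output $\tilde\theta$ is a weighted average of those fits and satisfies*
$$
r_N(\tilde\theta-\hat\theta)\to_p0,\qquad r_N(\tilde\theta-\theta_0)\to_d\arg\min M.
$$

The procedure is $\hat\theta_{\rm LOC}$ applied to randomly formed groups of observations; see Appendix D. It needs the bounds $D$ and $A$, but neither the rate $r_N$ nor the form of the limit.

### 2.4 Optimality

The following lower bounds apply to every way of combining the fits, linear or not.

**Theorem 5.** *There is a universal constant $c>0$ such that the following hold for all $2\le p\le n\le N/2$ and $L,D,\lambda>0$.*

*(a) There are two problems satisfying (C1)–(C2), with a common $\Theta$, such that the output $\tilde\theta$ of any black-box procedure satisfies, in one of them,*
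$$
E\mathcal L(\tilde\theta)-\mathcal L(\hat\theta)\ge cLD\sqrt p/n.
$$

*(b) There are two problems with $L$-Lipschitz, $\lambda$-strongly convex losses on a common compact convex set such that any black-box procedure satisfies, in one of them,*
$$
E\|\tilde\theta-\hat\theta\|\ge cL\sqrt p/(\lambda n).
$$

*(c) For every $K$, there are two problems as in (a) such that any procedure based on $K$ independent subsamples of size $n$, drawn uniformly with replacement, satisfies, in one of them,*
$$
E\mathcal L(\tilde\theta)-\mathcal L(\hat\theta)\ge cLD\,n^{-1/2}K^{-1/(p-1)}.
$$

The proof is in Appendix E. Parts (a) and (b) allow any number of fits, so Theorems 1 and 2 have the optimal order in both $n$ and $p$. By part (c), ordinary subsamples reach that order only if $K\ge(c'n/p)^{(p-1)/2}$ for some $c'>0$. Appendix E also shows that, for $p\ge2$, the conclusion of Theorem 4 can fail for every black-box procedure when $n=O(\sqrt N)$.

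## 3 EXAMPLES

In this section the observations are independent and identically distributed.

**Example 1. (Quantile Regression and Support Vector Machines)** With bounded covariates, the check loss and the hinge loss satisfy (C2). Suppose that the population risk has an interior minimizer $\theta_0$ and a second-order expansion there with positive-definite Hessian $H$. Suppose also that the loss is almost surely differentiable at $\theta_0$, with score covariance $V$. Then (C3) holds with $r_N=\sqrt N$ and $M(u)=-W^\top u+u^\top Hu/2$, where $W\sim\mathcal N(0,V)$ (Niemiro, 1992). Theorem 4 gives
$$
\sqrt N(\tilde\theta-\theta_0)\to_d\mathcal N(0,H^{-1}VH^{-1})
$$
whenever $n\gg\sqrt N$. No rate is required for the remainder in the expansion of the risk.

**Example 2. (Boundary Parameter)** Let $\Theta=[0,1]$ and $\ell(\theta;Z)=(\theta-Z)^2/2$, where $Z=\pm1$ with equal probabilities. Then $\theta_0=0$, and each fit is the positive part of a subsample mean. If $n,K\to\infty$ and $n/N\to0$, the conditional central limit theorem and bounded second moments give
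$$
\sqrt n\,\hat\theta_{\rm BAG}\to_p(2\pi)^{-1/2}.
$$
Ordinary bagging is therefore not $\sqrt N$-consistent. However, (C3) holds with $r_N=\sqrt N$ and $M(u)=-Wu+u^2/2$ on $u\ge0$, where $W$ is standard normal. Hence $\sqrt N\tilde\theta\to_d\max(W,0)$ when $n\gg\sqrt N$, just as for the global estimator. Limits of the same type arise under general constraints (Geyer, 1994) and lasso penalties (Knight and Fu, 2000).

**Example 3. (Nonstandard Rate)** Let $\Theta=[-1,1]$ and $\ell(\theta;Z)=|Z-\theta|$. Suppose that $P(Z\le x)-1/2\sim\operatorname{sign}(x)|x|^\alpha$ as $x\to0$, for some $\alpha>0$. Then (C3) holds with $r_N=N^{1/(2\alpha)}$ and $M(u)=-Wu+2|u|^{\alpha+1}/(\alpha+1)$, where $W$ is standard normal (Knight, 1998). The rate depends on $\alpha$, but the same condition $n\gg\sqrt N$ suffices for every $\alpha$.

## 4 CONCLUDING REMARKS

For convex Lipschitz losses and $2\le p\le n\le N/2$, subsample fits determine the global solution to an accuracy of exact order $\sqrt p/n$ in the loss. In fixed dimension, the threshold $n\gg\sqrt N$ found for smooth problems remains sufficient under (C1)–(C3), once the subsamples are balanced.

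Several limitations remain. First, balancing costs more than ordinary bagging. Design (a) stores $Nd$ auxiliary numbers. For design (b), we count fits and not the work of computing centroids. We do not know whether $(N/n)^2$ in Theorem 4 can be reduced to $N/n$, and we have not studied the method numerically. Second, we do not claim that the powers of $p$ in Theorem 3 are optimal. Third, (C2) bounds the largest Lipschitz constant in the sample, whereas the smooth theory needs only moments. Finally, Theorem 5 concerns the worst case and does not rule out smaller subsamples in smoother classes.

## APPENDIX A: PROOF OF LEMMA 1

Let $U$ be the set of arrays $u=(u_1,\dots,u_N)$ with each $u_i$ in the unit ball of $\mathbb R^d$, and let $\bar u=N^{-1}\sum_iu_i$. Put $V_k=(b_{k1}\varphi_k,\dots,b_{kN}\varphi_k)$. For $u\in U$,
$$
|\langle u,V_k\rangle|\le\Big\|\sum_ib_{ki}u_i\Big\|\le2.
$$
Moreover, $I(\pi)=\max_{u\in U}\sum_k\pi_k\langle u,V_k\rangle$. The minimax theorem gives
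$$
\min_\pi I(\pi)=\max_{u\in U}\min_k\langle u,V_k\rangle. \tag{A.1}
$$

**Rounding.** We claim that for every $u\in U$ there is a set $\mathcal S(u)$ of $n$ distinct indices such that
$$
\Big\|n^{-1}\sum_{i\in\mathcal S(u)}u_i-\bar u\Big\|\le\sqrt d/n. \tag{A.2}
$$
The polytope $\{x\in[0,1]^N:\sum_ix_i=n,\ \sum_ix_iu_i=n\bar u\}$ contains the constant vector $n/N$. Take a vertex, which has at most $d+1$ fractional coordinates.

Choose two fractional coordinates and replace $(x_i,x_l)$ by $(x_i+\xi,x_l-\xi)$. The values of $\xi$ keeping both in $[0,1]$ form an interval of length at most one that contains zero. A mean-zero random choice of its endpoints has variance at most $1/4$. Since $\|u_i-u_l\|\le2$, one endpoint increases $\|\sum_ix_iu_i-n\bar u\|^2$ by at most one. Choose that endpoint and repeat. Each step removes a fractional coordinate, and the last removes two because $\sum_ix_i$ is an integer. There are thus at most $d$ steps, which proves (A.2).

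**Part (a).** Put $u^{(1)}=0$ and $\alpha=\sqrt{Nn/K}$. At step $k$, submit $\mathcal S(u^{(k)})$, and let $u^{(k+1)}$ be the Euclidean projection of $u^{(k)}+\alpha V_k$ onto $U$. This is online gradient ascent (Zinkevich, 2003).

By (A.2), $\langle u^{(k)},V_k\rangle\le\sqrt d/n$ whatever fit is returned. Also $\|V_k\|^2\le\sum_ib_{ki}^2\le1/n$. For every $u\in U$,
$$
\|u^{(k+1)}-u\|^2\le\|u^{(k)}-u\|^2-2\alpha\langle u-u^{(k)},V_k\rangle+\alpha^2/n.
$$
Summing over $k$ and using $\|u\|^2\le N$ yields
$$
\frac1K\sum_k\langle u,V_k\rangle\le\frac{\sqrt d}n+\sqrt{\frac N{nK}}\le\frac{2\sqrt d}n.
$$
Taking the maximum over $u$ proves (a).

**Part (b).** Write $\zeta=\sqrt d/n$ and $U_0=U$. While $U_{k-1}$ has positive volume, let $u^{(k)}$ be its centroid, submit $\mathcal S(u^{(k)})$, and put
$$
U_k=\{u\in U_{k-1}:\langle u,V_k\rangle>\zeta\}.
$$
By (A.2), the centroid is removed. Grünbaum (1960) showed that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence $\operatorname{vol}(U_k)\le(1-1/e)\operatorname{vol}(U_{k-1})$. After $K\le\lceil3Nd\log(4n)\rceil$ steps,
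$$
\operatorname{vol}(U_K)<(4n)^{-Nd}\operatorname{vol}(U).
$$

Suppose that $\min_\pi I(\pi)>2\zeta$. By (A.1), some $u^*\in U$ has $\langle u^*,V_k\rangle>2\zeta$ for all $k$. Let $\beta=1/(4n)$, so that $\beta\le\min(1,\zeta)/4$. Every $u\in(1-\beta)u^*+\beta U$ lies in $U$ and satisfies $\langle u,V_k\rangle>3\zeta/2-2\beta\ge\zeta$ for all $k$. Thus $U_K$ contains a set of volume $\beta^{Nd}\operatorname{vol}(U)$, a contradiction.

**Part (c).** We first show that, for a fixed $u\in U$, an ordinary subsample $\mathcal S$ satisfies
$$
P\Big(\Big\|\sum_{i\in\mathcal S}u_i-n\bar u\Big\|\le\sqrt d+\sqrt2\Big)\ge\tfrac12(2n)^{-6d}. \tag{A.3}
$$
Fill an $n\times n$ array with independent uniform indices, and let $X_{jl}$ be the vector $u_i$ indexed by entry $(j,l)$. For a row-stochastic matrix $x$, put $T(x)=\sum_{j,l}x_{jl}X_{jl}$. The constant matrix $x^0_{jl}=1/n$ has $E\|T(x^0)-n\bar u\|^2\le1$. Therefore $\|T(x^0)-n\bar u\|\le\sqrt2$ with probability at least $1/2$.

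We round $x^0$ in a way that has few possible outcomes. Maintain a partition of the rows into intervals, where the rows of an interval share one probability vector. Call an interval *active* if its vector is not a point mass. A *reduction* treats the positive entries of the active vectors as nonnegative variables. It moves to a vertex of the polytope on which their sums and $T(x)$ are unchanged. If $r$ intervals were active, at most $r+d$ of these entries remain positive. Thus at most $d$ intervals remain active, and their vectors have at most $2d$ positive entries in total.

Start with a single interval and reduce. Its vector now has at most $d+1$ positive entries, so there are at most $n^{d+1}$ possible supports. Next perform $\lceil\log_2n\rceil$ rounds. In each round, bisect every active interval with more than one row by a fixed rule, copy its vector to both halves, and reduce. Each such reduction involves at most $4d$ entries, so there are at most $2^{4d}$ possible sets of survivors.

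At the end, at most $d$ single rows are active. Drawing one column for each of them, independently and according to its vector, changes $T$ by at most $d$ in mean square. Hence one of the at most $2^{2d}$ choices changes $T$ by at most $\sqrt d$.

The result is a map $f$ from rows to columns with $\|\sum_jX_{j,f(j)}-T(x^0)\|\le\sqrt d$. The successive supports and the final choice determine $f$. It therefore belongs to a nonrandom family of size at most $n^{d+1}(2n)^{4d}2^{2d}\le(2n)^{6d}$. For each fixed member of this family, the selected indices form an ordinary subsample. A union bound over the family proves (A.3).

Now take a $1/(4n)$-net of the unit ball with at most $(9n)^d$ points. There are at most $(9n)^{Nd}$ arrays with entries in the net. The probability that some such array violates the inequality in (A.3) for all $K$ subsamples is at most
$$
(9n)^{Nd}\exp\{-K(2n)^{-6d}/2\}\le\delta.
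$$
Replacing any $u\in U$ by a nearest net array changes $\sum_ib_{ki}u_i$ by at most $1/(2n)$. Outside the exceptional event, every $u\in U$ therefore has some $k$ with
$$
\Big\|\sum_ib_{ki}u_i\Big\|\le(\sqrt d+\sqrt2+1/2)/n\le3\sqrt d/n.
$$
This event does not involve $\varphi$, and (A.1) completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 1

Extend each loss to $\mathbb R^p$ by $x\mapsto\min_{\theta\in\Theta}\{\ell_i(\theta)+L\|x-\theta\|\}$. The extension is convex and $L$-Lipschitz, so its subgradients exist and have norm at most $L$. We use these extensions from now on.

Write $\tilde\theta=\hat\theta_{\rm BAL}$, choose $g_i\in\partial\ell_i(\tilde\theta)$, and define
$$
f_i(\theta)=\ell_i(\tilde\theta)-\ell_i(\hat\theta)+g_i^\top(\theta-\tilde\theta).
$$
By convexity, $f_i(\theta)\le\ell_i(\theta)-\ell_i(\hat\theta)$. Since $\hat\theta^{(k)}$ minimizes $\mathcal L_k$,
$$
\sum_i(b_{ki}+1/N)f_i(\hat\theta^{(k)})\le\mathcal L_k(\hat\theta^{(k)})-\mathcal L_k(\hat\theta)\le0.
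$$
Average this inequality with weights $\pi_k$. As each $f_i$ is affine, we obtain
$$
\mathcal L(\tilde\theta)-\mathcal L(\hat\theta)\le-\sum_i\sum_k\pi_kb_{ki}f_i(\hat\theta^{(k)}).
$$
We have $f_i(\theta)=y_i^\top\varphi(\theta)$ with $y_i=\sqrt2\,(f_i(c_0),Dg_i)$. Since $|f_i(c_0)|\le2LD$, it follows that $\|y_i\|\le\sqrt{10}LD$. The right-hand side is therefore at most $\sqrt{10}LD\,I(\pi)$. The second inequality of the theorem follows from (2.1) and $d\le2p$. ∎

## APPENDIX C: PROOF OF THEOREMS 2 AND 3

**Step 1: reduction to one stage.** Consider a stage with center $c$ and radius $\rho$. It suffices to find $\rho_*\ge0$ such that
$$
\rho\ge\rho_*\ \text{ and }\ \|c-\hat\theta\|\le\rho\quad\Longrightarrow\quad\|c^+-\hat\theta\|\le\rho/2. \tag{C.1}
$$
Indeed, $\|c_0-\hat\theta\|\le\rho_0$, and projection onto a ball containing $\hat\theta$ does not increase the distance to $\hat\theta$. Thus $\|c_j-\hat\theta\|\le\rho_j$ up to and including the first $j$ with $\rho_j<\rho_*$. If that $j$ is less than $J$, the later moves have total length at most $2\rho_j$. In all cases,
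$$
\|c_J-\hat\theta\|\le\max\{3\rho_*,2^{-J}D\}. \tag{C.2}
$$

**Step 2: basic inequalities.** Let $t$ minimize $\mathcal L(\theta)-v^\top\theta$ on $\Theta$. By the subdifferential sum rule, there are $g_i\in\partial\ell_i(t)$ whose mean $\bar g$ satisfies $(\bar g-v)^\top(\theta-t)\ge0$ on $\Theta$. Let $\bar g_k$ be their mean over $\mathcal S_k$. If the losses are $\lambda$-strongly convex, where $\lambda=0$ is allowed, then
$$
0\ge\mathcal L_k(\hat\theta^{(k)})-\mathcal L_k(t)+\tfrac\lambda2\|\hat\theta^{(k)}-t\|^2\ge\bar g_k^\top(\hat\theta^{(k)}-t)+\lambda\|\hat\theta^{(k)}-t\|^2.
$$
Consequently,
$$
v^\top(\hat\theta^{(k)}-t)+\lambda\|\hat\theta^{(k)}-t\|^2\le(\bar g-\bar g_k)^\top(\hat\theta^{(k)}-t). \tag{C.3}
$$
Since $\bar g_k-\bar g=\sum_ib_{ki}g_i$, inequality (2.1) gives, for every $p\times d$ matrix $G$,
$$
\Big|\sum_k\pi_k(\bar g_k-\bar g)^\top G\varphi_k\Big|\le\eta\|G\|, \tag{C.4}
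$$
with $\eta=3L\sqrt d/n$.

Assume $\|c-\hat\theta\|\le\rho$, and write
$$
a_k=a(\hat\theta^{(k)}),\quad\psi_k=\psi(\hat\theta^{(k)}),\quad s_k=(\hat\theta^{(k)}-\hat\theta)/a_k,\quad Q=\sum_k\pi_kw_k.
$$
The $p\times(p+1)$ matrix $B_t=[(c-t)/\rho,\ I_p]$ satisfies
$$
B_t\psi_k=(\hat\theta^{(k)}-t)/a_k,\qquad\|B_t\|^2=1+\|c-t\|^2/\rho^2.
$$
In particular, $s_k=B_{\hat\theta}\psi_k$ and $\|s_k\|\le\|B_{\hat\theta}\|\le\sqrt2$. Expanding the square gives $\|\hat\theta^{(k)}-\hat\theta\|^2\ge a_k^2-\rho^2-2\rho a_k$. As $w_k=\rho/a_k\le1$, we obtain
$$
\sum_k\pi_k\|s_k\|^2\ge1-3Q. \tag{C.5}
$$

**Step 3: Theorem 2.** Let $\rho\ge\rho_*=78L\sqrt p/(\lambda n)$. Use (C.3) with $v=0$ and $t=\hat\theta$, divide by $a_k$, and apply (C.4) with $G=B_{\hat\theta}$. Since $d\le2p$,
$$
\sum_k\pi_k\|\hat\theta^{(k)}-\hat\theta\|^2/a_k\le\sqrt2\,\eta/\lambda\le\rho/13.
$$
As $a_k\ge\rho$, this implies $\sum_k\pi_k\|s_k\|^2\le1/13$. Hence $Q\ge4/13$ by (C.5). Jensen's inequality now gives
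$$
\|c^+-\hat\theta\|^2\le Q^{-1}\sum_k\pi_kw_k\|\hat\theta^{(k)}-\hat\theta\|^2\le\frac{\rho^2}{13Q}\le\frac{\rho^2}4.
$$
This proves (C.1), and (C.2) gives Theorem 2.

**Step 4: Theorem 3.** We prove a slightly more general claim, which is used again in Appendix D. Let $e$ range over the $2p$ signed coordinate vectors. For each tilt $v=\varepsilon e$, fix a minimizer $t$ and subgradients as in Step 2. Suppose that (C.4) holds for these $2p$ arrays at every stage, with quadratic features and some $\eta\le\varepsilon/(46p)$. We claim that
$$
\|c_J-\hat\theta\|\le\max\{12\sqrt p\,\omega(\varepsilon),\ 2^{-J}D\}. \tag{C.6}
$$
Theorem 3 follows, because $d\le6p^2$ implies $46p\cdot3L\sqrt d/n\le340Lp^2/n$.

Put $\gamma=1/(4\sqrt p)$ and $\kappa=1/(16p)$, and let $\rho\ge\rho_*=4\sqrt p\,\omega(\varepsilon)$. Each tilted minimizer has $\|t-\hat\theta\|\le\gamma\rho$, and so $\|B_t\|\le2$. Dividing (C.3), with $\lambda=0$, by $\varepsilon a_k$ gives
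$$
e^\top s_k-\gamma w_k\le\varepsilon^{-1}(\bar g-\bar g_k)^\top B_t\psi_k.
$$
Let $\beta\in\mathbb R^{p+2}$ be such that $h_k=\beta^\top(1,\psi_k)\ge0$ for all $k$. Then $h_kB_t\psi_k=G\varphi_k$, where $G=\sqrt2\,\beta^\top\otimes B_t$ has norm at most $2\sqrt2\|\beta\|$. Multiply the last display by $\pi_kh_k$ and sum. By (C.4) and $2\sqrt2\,\eta/\varepsilon\le\kappa$,
$$
\sum_k\pi_kh_k(e^\top s_k-\gamma w_k)\le\kappa\|\beta\|. \tag{C.7}
$$

First take $h_k=\sqrt2+e^\top s_k$. This is nonnegative and corresponds to $\beta=(\sqrt2,B_{\hat\theta}^\top e)$, with $\|\beta\|\le2$. Adding the resulting inequalities for $e$ and $-e$ gives
$$
\sum_k\pi_k(e^\top s_k)^2\le\sqrt2\,\gamma Q+2\kappa.
$$
Sum over the coordinates and use (C.5). We find $1-3Q\le\sqrt{2p}\,Q/4+1/8$, and therefore $Q\ge1/(4\sqrt p)$.

Next take $h_k=1$ in (C.7). Every coordinate of $\sum_k\pi_ks_k=Q(c^+-\hat\theta)/\rho$ then has absolute value at most $\gamma Q+\kappa$. Hence
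$$
\|c^+-\hat\theta\|\le\rho\sqrt p\,(\gamma+\kappa/Q)\le\rho/2.
$$
This proves (C.1), and (C.6) follows from (C.2). ∎

## APPENDIX D: PROOF OF THEOREM 4

**The procedure.** Let $N\ge3$, and put
$$
m=\max\{1,\lfloor n^2/(N\log^2N)\rfloor\},\qquad N'=\lfloor N/m\rfloor,\qquad n'=\lfloor n/m\rfloor.
$$
Randomly partition the indices into $N'$ groups of size $m$ and a remainder of size less than $m$. Treat each group as one observation, so that a subsample is a union of $n'$ groups. Let $\tilde\theta$ be the localized estimator with quadratic features, design (b) for $(N',n')$, and $J=\lceil(A+1)\log_2N\rceil$.

Each subsample has at most $n$ observations. Since $N'\le2(N/n)^2\log^2N$, the total number of fits is $O(JN'\log N)=O\{(N/n)^2\log^4N\}$.

**Verification of (C.4).** Put $R=2L$ if $m=1$, and $R=2L\sqrt{pm\log N}$ otherwise. Let $\eta=8\sqrt d\,R/n$ and $\varepsilon_N=46p\eta$. The choice of $m$ gives
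$$
\sqrt N\varepsilon_N=O\big(\sqrt N/n+1/\sqrt{\log N}\big)\to0.
$$
Condition on the data, and fix the $2p$ subgradient arrays of Step 4 for $\varepsilon=\varepsilon_N$. They refer to the whole sample and do not depend on the partition. For one such array, let $H_l$ be the sum of $g_i-\bar g$ over group $l$, and let $H_0$ be the sum over the remainder.

If $m=1$, all these sums have norm at most $R$. Otherwise, we use the inequality of Hoeffding (1963) for sampling without replacement. A centered sum of at most $m$ draws from numbers in $[-L,L]$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2mL^2)\}$. Take $x=2L\sqrt{m\log N}$ and a union bound over coordinates, groups and arrays. With probability $1-O(1/N)$, all the sums have norm at most $R$.

Let $b_{kl}$ now refer to groups. Since $\sum_{l\ge1}H_l=-H_0$,
$$
\bar g_k-\bar g=\frac1m\sum_{l=1}^{N'}b_{kl}H_l-\frac{H_0}{mN'}.
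$$
By Lemma 1, the left-hand side of (C.4) is at most
$$
\frac Rm\Big(\frac{3\sqrt d}{n'}+\frac1{N'}\Big)\|G\|\le\eta\|G\|,
$$
where we used $N'\ge n'$ and $mn'\ge n/2$. Thus (C.6) shows that, with probability tending to one,
$$
r_N\|\tilde\theta-\hat\theta\|\le\max\{12\sqrt p\,r_N\omega(\varepsilon_N),\ D/N\}. \tag{D.1}
$$

**The local limit.** Let $\mathcal T_N$ be the set of all minimizers of $M_N(u)-y^\top u$, over all $\|y\|\le\sqrt N\varepsilon_N$. It contains $r_N(\hat\theta-\theta_0)$, and $r_N\omega(\varepsilon_N)\le\operatorname{diam}\mathcal T_N$. The topology of epi-convergence is separable and metrizable (Rockafellar and Wets, 1998, Chapters 4 and 7). To study the law of $\mathcal T_N$, we may therefore assume by Skorokhod representation that $M_N$ epi-converges to $M$ almost surely. Fix such a realization, and let $u^*=\arg\min M$.

Take any $u_N\in\mathcal T_N$. It minimizes some $f_N(u)=M_N(u)-y_N^\top u$ with $y_N\to0$, and $f_N$ also epi-converges to $M$. Hence there are $x_N\to u^*$ with $f_N(x_N)\to M(u^*)$.

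Suppose that $\|u_N-u^*\|\ge2\tau>0$ along a subsequence. For large $N$ in it, let $z_N$ be the point at distance $\tau$ from $x_N$ on the segment towards $u_N$. Convexity gives $f_N(z_N)\le f_N(x_N)$. By epi-convergence, any limit point $z$ of $z_N$ has $M(z)\le M(u^*)$. But $\|z-u^*\|=\tau$, which contradicts uniqueness.

Therefore $\sup_{u\in\mathcal T_N}\|u-u^*\|\to0$. On the original probability space, this gives $r_N\omega(\varepsilon_N)\to_p0$ and $r_N(\hat\theta-\theta_0)\to_d\arg\min M$. Together with (D.1), these prove the theorem. ∎

## APPENDIX E: PROOF OF THEOREM 5

By rescaling, we may take $L=2$, and also $D=2$ in parts (a) and (c). Put $q=p-1$, write $\theta=(t,x)\in\mathbb R\times\mathbb R^q$, and let
$$
\Theta_0=\{(t,x):|t|+\|x\|\le1\}.
$$
Let each coordinate vector of $\mathbb R^q$ occur among $z_1,\dots,z_N$ with proportion $\alpha\le1/(2q)$, and let the other $z_i$ be zero. Their mean is $\bar z=(\alpha,\dots,\alpha)$, and $\|z_i-\bar z\|\le1$. For $0<\gamma\le1$ and a sign $\sigma=\pm1$, define
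$$
\ell_i^\sigma(t,x)=(z_i-\bar z)^\top x-\sigma\gamma t/2.
$$
These losses satisfy (C2). The global loss is $-\sigma\gamma t/2$, so the excess loss at $(t,x)\in\Theta_0$ is $\gamma(1-\sigma t)/2$. Its average over the two signs is $\gamma/2$.

For a subsample $\mathcal S$, let $y_{\mathcal S}$ be the mean of $z_i-\bar z$ over $\mathcal S$. If
$$
\|y_{\mathcal S}\|\ge\gamma, \tag{E.1}
$$
then the unique fit on $\Theta_0$ is $(0,-y_{\mathcal S}/\|y_{\mathcal S}\|)$. This does not depend on $\sigma$.

**Part (a).** Take $\alpha=\lfloor N/(2n)\rfloor/N$, which lies in $[1/(4n),1/(2n)]$. In a multiset of size at most $n$, each coordinate vector has proportion either zero or at least $1/n$. Every coordinate of $y_{\mathcal S}$ therefore has absolute value at least $1/(4n)$. Thus (E.1) holds for all subsamples with $\gamma=\sqrt q/(4n)$. The output of any procedure has the same law under both signs. For one sign, its expected excess loss is at least $\sqrt q/(8n)$. As $q\ge p/2$, part (a) follows.

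**Part (b).** Keep these values of $\alpha$ and $\gamma$. Add $\lambda\|\theta\|^2/2$ to each loss, and take $\Theta=r\Theta_0$ with $r=\gamma/(2\lambda)$. The gradients on $\Theta$ have norm at most $1+\gamma\le2$. The global estimator is $(\sigma r,0)$.

Consider the point $(0,-ry_{\mathcal S}/\|y_{\mathcal S}\|)$. There, the first component of the subsample gradient has absolute value $\gamma/2$. Its remaining components point along $y_{\mathcal S}$ and have norm $\|y_{\mathcal S}\|-\gamma/2\ge\gamma/2$. The point therefore satisfies the first-order condition on $r\Theta_0$, and it is the unique fit for both signs. The two global estimators are $2r$ apart. For one sign, the expected distance is at least $r=\sqrt q/(8\lambda n)$.

**Part (c).** Return to the linear losses on $\Theta_0$, and put $R=\sqrt nK^{-1/q}/100$. If $R<\sqrt q$, the claim follows from part (a). Otherwise, take $\gamma=R/n$ and $\alpha=\lfloor N/(2q)\rfloor/N\in[1/(4q),1/(2q)]$.

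The counts of the $q+1$ types in an ordinary subsample have the law of independent Poisson variables conditioned on having sum $n$. A Poisson variable with mean $\mu$ has point probabilities at most $\mu^{-1/2}$. The conditioning event has probability at least $1/(e\sqrt n)$. Hence every count vector has probability at most
$$
e\sqrt n\,(n/2)^{-1/2}(4q/n)^{q/2}\le4\big(2\sqrt{q/n}\big)^q.
$$
The number of integer points in a ball of radius $R$ in $\mathbb R^q$ is at most the volume of a ball of radius $R+\sqrt q/2\le3R/2$. This volume is at most $(6.2R/\sqrt q)^q$. Therefore
$$
P(\|y_{\mathcal S}\|<\gamma)\le4(12.4R/\sqrt n)^q\le1/(2K).
$$
With probability at least $1/2$, all $K$ subsamples satisfy (E.1), and no fit depends on $\sigma$. The excess loss is nonnegative on the remaining event. For one sign, its expectation is thus at least $\gamma/4=n^{-1/2}K^{-1/q}/400$. ∎

**Necessity of the threshold in Theorem 4.** Suppose that $p\ge2$ and $n\le C\sqrt N$. For large $N$, the construction in part (b) remains valid with $\lambda=1$ and the smaller value $\gamma=1/(4C\sqrt N)$. With $\theta_0=0$ and $r_N=\sqrt N$, the function $M_N$ does not depend on $N$ and has a unique minimizer, so (C3) holds. The two global estimators are $1/(4C\sqrt N)$ apart, while all fits agree. No black-box procedure can then satisfy $\sqrt N(\tilde\theta-\hat\theta)\to_p0$ for both signs.

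## REFERENCES

Abernethy, J., Bartlett, P. L., and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. *Conference on Learning Theory*.

Bárány, I. and Grinberg, V. S. (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24.

Carmon, D., Livni, R., and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Chatterjee, S., Duchi, J., Lafferty, J., and Zhu, Y. (2016). Local minimax complexity of stochastic convex optimization. *Advances in Neural Information Processing Systems*.

Chen, X., Liu, W., and Zhang, Y. (2019). Quantile regression under memory constraint. *Annals of Statistics*, 47.

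Davison, A. C., Hinkley, D. V., and Schechtman, E. (1986). Efficient bootstrap simulation. *Biometrika*, 73.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*, 91.

Gao, Y., Zhang, R., and Wang, H. (2023). On the asymptotic properties of a bagging estimator with a massive dataset. arXiv:2304.06278.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114.

Kamp, M., Boley, M., Missura, O., and Gärtner, T. (2017). Effective parallelisation for machine learning. *Advances in Neural Information Processing Systems*.

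Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. *Conference on Learning Theory*.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics*, 28.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20.

Papadimitriou, C. H. and Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *International Conference on Machine Learning*.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

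Volgushev, S., Chao, S.-K., and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics*, 47.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

Zou, T., Li, X., Liang, X., and Wang, H. (2021). On the subbagging estimation for massive data. arXiv:2103.00631.
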